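# The Optimal Convergence Rate of Federated Learning from Gaussian-Perturbed Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—A simple way to protect data in federated learning is to add fresh Gaussian noise to every record in every round. For smooth, strongly convex losses, Shi et al. state an excess risk of order $(1+p\sigma^2)/K$ after $K$ rounds, where $p$ is the data dimension and $\sigma^2$ the noise variance. We determine the optimal excess risk jointly in $K$, $\sigma$, $p$, the number of records $D$ and the radius of the data. It is governed by one length $w$, which equals $\sigma p/\sqrt{K(p+\ln D)}$ for unbounded data. Under the original assumptions the optimal risk is of order $w$, so no algorithm attains the stated bound. If the gradient also has $\beta\ge1$ bounded derivatives in the data, the optimal risk is of order $p\sigma^2/(KD)+w^{2\beta}$. This improves on the stated bound for every $\beta$, and by a factor $D$ when $\beta\ge2$ and $K$ is large. We give a federated algorithm that attains these rates, and a Wasserstein uncertainty set of optimal radius for the high-noise regime.**

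***Index Terms*—Federated learning, local differential privacy, distributionally robust optimization, minimax rate**

## I. Introduction

Federated learning keeps records on the clients, but the updates that clients send can still expose them. Data perturbation addresses this at the input: records are randomized before use, and everything computed afterwards inherits local differential privacy (LDP).

Shi, Hu, Wang, Zhu and Han [1] combine Gaussian data perturbation with distributionally robust optimization (DRO) in an algorithm called RPFL. Their loss is $\mu$-strongly convex and $L$-smooth in the model and Lipschitz in the data, and its gradient is bounded by $B$. Their convergence theorem [1, Theorem 3] bounds the excess risk after $K$ rounds by

$$\frac{LB^2}{\mu^2K}(1+p\sigma^2).\tag{1}$$

This bound does not improve with the number of records $D$. Its proof also replaces the gradient at a noisy record by a first-order expansion, which discards a bias. Recent work removes that bias for a class of analytic losses [2]. To our knowledge, the best possible accuracy for losses of finite smoothness was unknown.

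In this paper, we determine it. Let the records lie in a ball of radius $r\in(0,\infty]$, and put

$$s=\frac{\sigma}{\sqrt K},\qquad \lambda=p+\ln D,\qquad w=r\min\Big\{1,\ \frac p\lambda\ln\Big(1+\frac{s\sqrt\lambda}{r}\Big)\Big\}.\tag{2}$$

For $r=\infty$ we read $w$ as $w_\infty=sp/\sqrt\lambda$. If $s\sqrt\lambda\le r$, then $w_\infty\ln2\le w\le w_\infty$. Our contributions are as follows.

- **The optimal rate (Theorem 4).** Under the assumptions of [1], with $L\ge2\mu$ and $D\ge(L/\mu)^2$, the minimax excess risk is of order $\min\{B^2/\mu,Gw\}$, where $G$ is the Lipschitz constant in the data. If the gradient has $\beta$ bounded derivatives in the data, it is of order
$$\frac{B^2}{\mu}\min\Big\{1,\ \frac{p\sigma^2}{KD}+w^{2\beta}\Big\}.$$
The constants depend only on $\beta$. The lower bounds cover every adaptive allocation of a record's privacy budget.
- **An algorithm (Theorem 3).** It uses the noise budget of RPFL and sends one vector per client per round. When $s\sqrt\lambda\le r$, it attains both rates up to a term exponentially small in the number of rounds. For linear classifiers, its bias does not depend on $p$.
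- **An optimal uncertainty set (Theorem 1).** When $s\sqrt\lambda\ge r$, we construct a Wasserstein ball of radius $O(w)$ that contains the clean empirical distribution with high probability. Training on its center attains both rates.

Section II reviews earlier work and Section III states the problem. Section IV constructs the uncertainty set, and Section V presents the algorithm. Section VI proves the privacy, utility and optimality results. Section VII compares the bounds, and Section VIII concludes.

## II. Related Work

### A. Learning with Differentially Private Data

Dufraiche et al. [2] invert Gaussian smoothing exactly and obtain an $O(1/D)$ rate. They need an infinitely differentiable loss with growth bounds on all its iterated Laplacians. Several noisy copies of a record, combined with polynomial expansions, are used for linear and kernel models in [3]–[5]. Dagan and Feldman [6] prove exponential lower bounds for non-interactive LDP. These works do not give matching bounds for Gaussian data perturbation under finite smoothness. Perturbing the gradients of clean records [7] is a different mechanism, to which our lower bounds do not apply.

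### B. Distributionally Robust Optimization

Wasserstein DRO [8] was applied to private data by Farokhi [9] and then in [1]. There the ball is centered at the noisy data, so its radius contains a noise term that does not decrease with $D$.

A better center requires deconvolution. For fixed dimension and noise level, its rate is $(\ln D)^{-1/2}$ under moment conditions [10], and $\ln\ln D/\ln D$ on an interval [11]. Our center follows the denoised method of moments of Wu and Yang [12], with moment tensors as in [13]. What we add is the sharp joint dependence on $p$, $s$, $r$ and $D$.

### C. Estimation under Gaussian Noise

The closest statistical results treat two boundary cases. Lepski, Nemirovski and Spokoiny [14] and Cai and Low [15] estimate averages of nonsmooth functions of scalars ($p=1$). Koltchinskii and Zhilova [16] estimate a smooth function of one vector ($D=1$). Formula (2) connects these cases. We attain it for optimization, with no dependence on the dimension of the model.

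Several of our tools are classical:

- deconvolution kernels [17], and their use in risk minimization [18];
- extrapolation from added noise [19];
- Jackson smoothing and dimension counting from approximation theory [20];
- moment-matching priors [14], [15];
- control variates [21] and two-phase step sizes [22].

## III. System Modeling and Problem Formulation

There are $N$ clients. Client $i$ holds $d_i$ records, and $D=\sum_id_i$. The records $z_1,\dots,z_D\in\mathbb R^p$ satisfy $|z_j|\le r$ and are otherwise arbitrary. Their empirical distribution is $P$.

Throughout, $|\cdot|$ is the Euclidean norm, and $Z,Z'$ are independent standard Gaussian vectors. We write $\|\partial^mf\|$ for the supremum of the operator norm of the $m$th derivative, or for the Lipschitz constant when $m=1$. Constants $c,C>0$, including those implicit in $\asymp$, depend only on the integer $\beta\ge1$.

### A. Privacy Budget Allocation Model

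**Definition 1.** A protocol is *$s$-admissible* if it accesses records only through copies $z_j+uZ$ with fresh noise, and the copies of each record satisfy $\sum u^{-2}\le s^{-2}$. The index $j$ and the level $u$ may depend on everything observed so far.

Training on $K$ independent copies of level $\sigma$ is admissible with $s=\sigma/\sqrt K$. This covers the iterates of RPFL. RPFL also uploads clean losses, but these enter its allocation problem [1, Eq. (19)] only as additive constants and do not affect the iterates.

In [1], labels are not perturbed. This changes neither our lower bounds, where all labels can be equal, nor Algorithm 1, which is analyzed record by record. In Section IV, labels are treated as coordinates of $z$.

### B. Local Training Model

Let $\Theta$ be a closed convex subset of a Euclidean space of any dimension. Write $g(\theta,z)=\nabla_\theta\ell(\theta,z)$ and $\kappa=L/\mu$.

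**Assumption 1.** For every $z\in\mathbb R^p$, $\ell(\cdot,z)$ is $\mu$-strongly convex and $L$-smooth, and $|g(\cdot,z)|\le B$ on $\Theta$.

**Assumption 2.** $\ell(\theta,\cdot)$ is $G$-Lipschitz for every $\theta$ within distance $B/L$ of $\Theta$.

These are the assumptions of [1, Theorem 3], with $G$ bounding their $G(\theta)$. The set $\Theta$ is needed because a strongly convex function cannot have a globally bounded gradient. The proof in [1] also differentiates $g$ in the data, which we make a separate assumption.

**Assumption 3.** For $\theta\in\Theta$ and $1\le m\le\beta$, $\|\partial_z^mg(\theta,\cdot)\|\le B$.

Bounds of the form $B/a^m$ reduce to this one by rescaling the records.

### C. Problem Formulation

Let $F(\theta)=D^{-1}\sum_j\ell(\theta,z_j)$, with minimizer $\theta^*$ and minimum $F^*$ on $\Theta$. Assumption 1 gives, for all $\theta\in\Theta$,

$$\tfrac\mu2|\theta-\theta^*|^2\le F(\theta)-F^*\le \frac{B^2}{2\mu}.\tag{3}$$

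We study the minimax excess risk

$$\mathcal E=\sup_{\Theta,\ell}\ \inf_{\hat\theta}\ \sup_{z_1,\dots,z_D}\mathbb E\,[F(\hat\theta)-F^*],$$

where $\hat\theta$ ranges over the outputs of $s$-admissible protocols. We call it $\mathcal E_{\rm Lip}$ under Assumptions 1 and 2, and $\mathcal E_\beta$ under Assumptions 1 and 3.

## IV. Uncertainty Set Construction and Problem Reformulation

### A. Smoothing

Fix an even probability density $\psi$ on $\mathbb R$ whose characteristic function $\hat\psi$ is smooth and supported in $[-1,1]$. For example, take the inverse Fourier transform of a smooth even bump on $[-\frac12,\frac12]$, square it and normalize. Let $\xi\in\mathbb R^p$ have independent coordinates, either all with density $\psi$ or all standard Gaussian. Define

$$S_hf(z)=\sum_{l=1}^\beta c_l\,\mathbb Ef(z+lh\xi),\qquad c_l=(-1)^{l-1}\binom\beta l.$$

**Lemma 1.** *For scalar or vector-valued $f$, $|S_hf-f|\le C\|\partial^\beta f\|(h\sqrt p)^\beta$. In particular, $S_h$ fixes polynomials of degree below $\beta$.*

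*Proof.* Up to sign, $f-S_hf$ is the expected $\beta$th finite difference of $f$ with step $h\xi$. That difference has norm at most $\|\partial^\beta f\|\,|h\xi|^\beta$, and $\mathbb E|\xi|^\beta\le Cp^{\beta/2}$. ∎

### B. Wasserstein Uncertainty Set

Suppose that $x:=s\sqrt\lambda/r\ge1$. Let $\bar z_j\sim N(z_j,s^2I)$ be the average of the $K$ copies of record $j$. For the construction, rescale so that $r=1$, and put

$$n=\Big\lfloor\frac{\ln D}{24\ln(1+x)}\Big\rfloor,\qquad T_m(Q)=\int z^{\otimes m}dQ,\qquad \hat T_m=\frac1D\sum_j\mathbb E_{Z'}(\bar z_j+\mathrm isZ')^{\otimes m}.$$

If $n<p$, let $\hat P$ be the point mass at $0$. Otherwise, let $\hat P$ minimize $\sum_{m=1}^n\|T_m(Q)-\hat T_m\|_{\rm F}$ over probability measures $Q$ on the ball, where $\|\cdot\|_{\rm F}$ is the Frobenius norm. A minimizer exists by compactness.

**Theorem 1.** *Let $s\sqrt\lambda\ge r$. There is a random variable $Y\ge0$ with $\mathbb EY^2\le D^{-1/2}$ such that, simultaneously for all $f:\mathbb R^p\to\mathbb R$ with $|f|\le r^\beta$ and $\|\partial^\beta f\|\le1$,*

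$$\Big|\int f\,d(\hat P-P)\Big|\le Cw^\beta(1+Y).$$

*In particular, $W_1(\hat P,P)\le Cw(1+Y)$.*

*Proof.* By scaling, assume $r=1$. If $n<p$, then $\lambda\le26p\ln(1+x)$. Hence $w\ge1/26$, and we may take $Y=0$.

Now let $n\ge p$. Then $p\le n\le\ln D$ and $n\ge\lambda/(96\ln(1+x))$, so $p/n\le96w$.

The law of $Z+\mathrm iZ'$ is invariant under multiplication by unit complex numbers. Therefore $\mathbb E(z+sZ+\mathrm isZ')^{\otimes m}=z^{\otimes m}$, and $\hat T_m$ is unbiased for $T_m(P)$. Also $\mathbb E|Z+\mathrm iZ'|^{2m}\le(2p+2m)^m$. By independence and Minkowski's inequality, for $m\le n$,

$$\big(\mathbb E\|\hat T_m-T_m(P)\|_{\rm F}^2\big)^{1/2}\le\frac{(1+s\sqrt{2\lambda})^m}{\sqrt D}\le\frac{(1+x)^{2n}}{\sqrt D}.$$

Let $\Delta=\sum_{m=1}^n\|T_m(\hat P)-T_m(P)\|_{\rm F}$ and $Y=e^{9n/8}\Delta$. Since $P$ is feasible in the definition of $\hat P$,

$$(\mathbb EY^2)^{1/2}\le2ne^{9n/8}(1+x)^{2n}D^{-1/2}\le(1+x)^{6n}D^{-1/2}\le D^{-1/4}.$$

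Apply $S_h$ with density $\psi$ and $h=8\sqrt p/n$. The function $S_hf$ is bounded by $2^\beta$ and has spectrum in $[-1/h,1/h]^p$. Bernstein's inequality [23] states that a bounded function $v$ on $\mathbb R$ with spectrum in $[-\Omega,\Omega]$ satisfies $\sup|v'|\le\Omega\sup|v|$. So each of the $p^m$ partial derivatives of $S_hf$ of order $m$ is bounded by $2^\beta h^{-m}$, and

$$\|\partial^mS_hf(z)\|_{\rm F}\le2^\beta(n/8)^m.$$

Taylor expansion at $0$ to degree $n$ now gives

$$\Big|\int S_hf\,d(\hat P-P)\Big|\le2^\beta\Big(e^{n/8}\Delta+\frac{2(n/8)^{n+1}}{(n+1)!}\Big)\le Ce^{-n}(1+Y).$$

By Lemma 1, replacing $S_hf$ by $f$ costs $C(p/n)^\beta$. Since $e^{-n}\le C(p/n)^\beta\le Cw^\beta$, the first claim follows.

For the second claim, use Kantorovich duality and $\beta=1$. A 1-Lipschitz function with $f(0)=0$ can be clipped to $[-r,r]$ without changing it on the ball. ∎

### C. Reformulation

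With probability at least $1-D^{-1/2}$, we have $Y\le1$. On this event the Wasserstein ball of radius $Cw$ around $\hat P$ contains $P$. Writing $\hat F(\theta)=\int\ell(\theta,z)\,d\hat P$, Assumption 2 then gives the certificate $F\le\hat F+CGw$ on $\Theta$. Thus $Cw$ replaces the noise term in the radius of [1, Eq. (10)], and it tends to zero as $D$ grows.

**Corollary 1.** *Let $s\sqrt\lambda\ge r$, let Assumption 1 hold, and let $\hat\theta$ minimize $\hat F$ on $\Theta$. Its expected excess risk is at most $CGw$ under Assumption 2. It is at most $CB^2w^{2\beta}/\mu$ under Assumption 3 with $r\ge1$.*

*Proof.* In the first case, the excess risk is at most $2\sup_\Theta|\hat F-F|\le2GW_1(\hat P,P)$.

In the second, apply Theorem 1 to $\langle e,g(\theta,\cdot)\rangle/B$ for all $\theta\in\Theta$ and all unit vectors $e$. This gives $b:=\sup_\Theta|\nabla\hat F-\nabla F|\le CBw^\beta(1+Y)$. The excess risk is at most $b|\hat\theta-\theta^*|$, and hence at most $2b^2/\mu$ by (3). ∎

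## V. Deconvolved Private Federated Learning Algorithm

We now treat the regime $s\sqrt\lambda\le r$, which contains all sufficiently large $K$. Here we correct the gradients directly.

### A. Gradient Correction

Deconvolution inflates the variance, and the inflation multiplies across coordinates. We allow a total inflation of $D^{1/4}$ and divide it equally among the $p$ coordinates.

**Lemma 2.** *There are $\tau\ge\max\{1,c\lambda/p\}$ and a signed measure $\nu$ on $\mathbb R^p$, with mass one and all moments finite, such that $\nu*N(0,\tau I)$ is one of the two laws allowed for $\xi$, and*

$$\int|v|^m\,d|\nu|\le p^{m/2}D^{1/8}\qquad(0\le m\le2\beta).\tag{4}$$

*Proof.* For $\tau\ge1$, let $\nu_1$ be the real Schwartz function with Fourier transform $\hat\psi(\omega)e^{\tau\omega^2/2}$. Then $\nu_1*N(0,\tau)=\psi$. By the Cauchy–Schwarz inequality and Plancherel's theorem,

$$\int(1+|v|)^{2\beta}|\nu_1(v)|\,dv\le C\|\hat\nu_1\|_{H^{2\beta+1}}\le C\tau^{2\beta+1}e^{\tau/2}\le e^{C_1\tau},$$

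where $C_1$ depends only on $\beta$.

If $\ln D\ge8C_1p$, take $\tau=\ln D/(8C_1p)$ and $\nu=\nu_1^{\otimes p}$. Then (4) follows from $(|v|/\sqrt p)^m\le\prod_i(1+|v_i|)^{2\beta}$. Otherwise take $\tau=1$ and let $\nu$ be the point mass at $0$. In both cases $\lambda\le(1+8C_1)p\tau$. ∎

From now on, $S_h$ uses this law for $\xi$. For a copy of level $u$, set $h=u/\sqrt\tau$, so that $h\le u$ and $h\sqrt p\le Cup/\sqrt\lambda$. Define

$$A_uf(y)=\sum_{l=1}^\beta c_l\int\mathbb Ef\big(y+lhv+u\sqrt{l^2-1}\,Z'\big)\,\nu(dv).$$

**Lemma 3.** *Let $f$ be vector-valued and of polynomial growth, and let $y=z+uZ$.*

1. *$\mathbb EA_uf(y)=S_hf(z)$.*
2. *If $\|\partial^mf\|\le B$ for $1\le m\le\beta$, then $\mathbb E|A_uf(y)-f(z)|^2\le CB^2\big(pu^2+D^{1/4}(pu^2)^\beta\big)$.*
3. *If $\beta=1$ and $|f(z')-f(z)|^2\le H|z'-z|$ for all $z'$, then $\mathbb E|A_uf(y)-f(z)|^2\le2Hu\sqrt p\,D^{1/4}$.*

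*Proof.* In the $l$th term, the total Gaussian noise has variance $l^2u^2=(lh)^2\tau$. Lemma 2 therefore gives part 1.

For part 2, write $f=Q+R$, where $Q$ is the Taylor polynomial at $z$ of degree $\beta-1$. Then $|R(z+v)|\le B|v|^\beta$, so (4) gives

$$|A_uR(y)|\le CBu^\beta D^{1/8}(|Z|^\beta+p^{\beta/2}).$$

By part 1 and Lemma 1, the polynomial $A_uQ$ satisfies $(A_uQ)*N(0,u^2I)=Q$. The polynomial $\mathbb EQ(\cdot+\mathrm iuZ')$ satisfies the same identity. Gaussian convolution preserves the top-degree part of a polynomial, so it is injective on polynomials and the two coincide. Hence

$$|A_uQ(y)-f(z)|\le CB\sum_{m=1}^{\beta-1}u^m\,\mathbb E_{Z'}(|Z|+|Z'|)^m.$$

Square both bounds and take expectations. Part 2 follows because $(pu^2)^m\le pu^2+(pu^2)^\beta$.

For part 3, $A_uf(y)-f(z)=\int(f(y+hv)-f(z))\,d\nu$. By Cauchy–Schwarz, its squared norm is at most $D^{1/8}H\int(u|Z|+h|v|)\,d|\nu|$. Now apply (4). ∎

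### B. Federated Privacy Budget Allocation

RPFL spends part of each record's budget in every round. We spend it in a few random rounds, using less noise on each occasion. The $t$th use of a record has level $2ts$. These levels keep the total cost bounded however often the record is chosen, while giving each use noise independent of the current model. One reference copy per record serves as a control variate.

Let $M$ be the number of communication rounds. The direct comparison with (1) is $M=K$. Put $M_1=\lfloor M/2\rfloor$, and use the step sizes

$$\eta_k=\frac1{2L}\quad(k\le M_1),\qquad \eta_{M_1+l}=\frac{2}{\mu(l+4\kappa)}\quad(l\ge1).$$

**Algorithm 1: Deconvolved private federated learning**

1. The server picks $\theta_0\in\Theta$. For each record $j$, its client draws $z_j^0=z_j+2sZ$ and sets $t_j=1$.
2. For $k=1,\dots,M$:
   - **Server:** broadcast $\theta_{k-1}$. Write $f=g(\theta_{k-1},\cdot)$.
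   - **Client $i$:** for each local record $j$, set $v_j=f(z_j^0)$. Select each record independently with probability $1/M$. For a selected record, draw a copy $y$ of level $u=2t_js$, add $M\big(A_uf(y)-f(z_j^0)\big)$ to $v_j$, and increase $t_j$ by one. Send the sum of the $v_j$.
   - **Server:** set $g_k=D^{-1}\sum_jv_j$, and let $\theta_k$ be the projection of $\theta_{k-1}-\eta_kg_k$ onto $\Theta$.
3. Return $\hat\theta$, the average of the iterates $\theta_{M_1+l}$, $l\ge1$, with weights proportional to $l+4\kappa-1$.

## VI. Theoretical Analysis

We first show that adaptive allocation reveals no more than one Gaussian copy of each record. We then bound the excess risk and prove matching lower bounds.

### A. Privacy Analysis

The simulation below is the known argument for fully adaptive Gaussian composition [24].

**Theorem 2.** *Algorithm 1 is $s$-admissible. Every $s$-admissible protocol can be simulated from independent observations $\bar z_j\sim N(z_j,s^2I)$. For finite $r$ and $\delta\in(0,1)$, its entire view is $(\epsilon,\delta)$-differentially private for each record, with*

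$$\epsilon=\frac{2r^2}{s^2}+\frac{2r}s\sqrt{2\ln(1/\delta)}.$$

*Proof.* Algorithm 1 spends at most $(1+\sum_{t\ge1}t^{-2})/(4s^2)<s^{-2}$ per record.

Let $X_j(t)=tz_j+W_j(t)$ for $0\le t\le s^{-2}$, with independent Brownian motions $W_j$. Answer a request of level $u$ by $u^2$ times the increment of $X_j$ over the next unused interval of length $u^{-2}$. Given the past, this answer has law $N(z_j,u^2I)$.

Put $\bar z_j=s^2X_j(s^{-2})$. Given $\bar z_j$, the path $X_j$ is a Brownian bridge whose law does not involve $z_j$. This gives the simulation. The value of $\epsilon$ is the standard bound for a Gaussian mechanism of sensitivity $2r$ and noise level $s$ [25]. ∎

In particular, Algorithm 1 can be run on the same $K$ copies that RPFL draws.

We compare algorithms at equal $\sigma$ and do not rely on the calibration $\sigma\propto1/d_i$ of [1, Theorem 1]. For the loss $\frac\mu2|\theta|^2-\langle\theta,z\rangle$, a local model reveals the mean of the noisy records. With independent noise and that calibration, the noise in this mean is of order $d_i^{-3/2}$, far below its sensitivity $2r/d_i$.

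### B. Utility Analysis

Write $\mathbb E_k$ for expectation given everything drawn before round $k$.

**Lemma 4.** *Suppose that for each $k$ there is a $\mu$-strongly convex, $L$-smooth function $H_k$, determined before round $k$, with*

$$\mathbb E\sup_\Theta|H_k-F|\le J_0,\qquad \mathbb E|\mathbb E_kg_k-\nabla H_k(\theta_{k-1})|^2\le J_1,\qquad \mathbb E|g_k-\mathbb E_kg_k|^2\le V.$$

*Then*

$$\mathbb EF(\hat\theta)-F^*\le C\Big(\frac{B^2}\mu e^{-M/(4\kappa)}+J_0+\frac{J_1}\mu+\frac V{\mu M}\Big).$$

*Proof.* For $M<\kappa$ this follows from (3), so assume $M\ge\kappa$. Write $\theta=\theta_{k-1}$, $\theta'=\theta_k$ and $\eta=\eta_k\le1/(2L)$. Decompose $g_k=\nabla H_k(\theta)+b+\zeta$, where $\zeta=g_k-\mathbb E_kg_k$. Smoothness, strong convexity and the projection inequality give

$$H_k(\theta')-H_k(\theta^*)\le\Big(\frac1{2\eta}-\frac\mu2\Big)|\theta-\theta^*|^2-\frac{|\theta'-\theta^*|^2}{2\eta}-\frac{|\theta'-\theta|^2}{4\eta}-\langle b+\zeta,\theta'-\theta^*\rangle.$$

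We have $\mathbb E\langle\zeta,\theta-\theta^*\rangle=0$ and $-\langle\zeta,\theta'-\theta\rangle\le\eta|\zeta|^2+|\theta'-\theta|^2/(4\eta)$. By (3), we also have $|\langle b,\theta'-\theta^*\rangle|\le|b|^2/\mu+(F(\theta')-F^*)/2$. With $R_k=\mathbb E|\theta_k-\theta^*|^2$ and $J=4J_0+2J_1/\mu$, it follows that

$$0\le\mathbb EF(\theta_k)-F^*\le(\eta_k^{-1}-\mu)R_{k-1}-\eta_k^{-1}R_k+2\eta_kV+J.\tag{5}$$

Since $R_0\le B^2/\mu^2$, the first $M_1$ rounds yield

$$\mu R_{M_1}\le\frac{B^2}\mu e^{-M_1/(2\kappa)}+\frac VL+J.$$

Let $M_2=M-M_1$. Multiply (5) at $k=M_1+l$ by $l+4\kappa-1$ and sum over $1\le l\le M_2$. The distance terms telescope, and the weights sum to at least $M_2^2/2$. By convexity,

$$\mathbb EF(\hat\theta)-F^*\le\frac{16\kappa^2\mu R_{M_1}}{M_2^2}+\frac{8V}{\mu M_2}+J.$$

Substitute the bound on $R_{M_1}$ and use $M_2\ge M/2\ge\kappa/2$. ∎

**Theorem 3.** *Let Assumption 1 hold, with any $r\le\infty$.*

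*(a) Under Assumption 2 with $D\ge\kappa^2$, Algorithm 1 with $\beta=1$ satisfies*

$$\mathbb EF(\hat\theta)-F^*\le C\Big(\frac{B^2}\mu e^{-M/(4\kappa)}+\frac{G\sigma p}{\sqrt{K(p+\ln D)}}\Big).$$

*(b) Under Assumption 3, for every $D$, Algorithm 1 satisfies*

$$\mathbb EF(\hat\theta)-F^*\le\frac{CB^2}\mu\Big(e^{-M/(4\kappa)}+\frac{p\sigma^2}{KD}+\Big(\frac{p^2\sigma^2}{K(p+\ln D)}\Big)^{\beta}\Big).$$

*Proof.* Fix a round, and let $t_j$ be the counters at its start. Put $u_j=2t_js$ and $h_j=u_j/\sqrt\tau$, so that $h_j\sqrt p\le Ct_jw_\infty$. The variable $t_j-1$ is stochastically dominated by $\mathrm{Bin}(M,1/M)$. Hence $\mathbb Ee^{t_j-1}\le e^{e-1}$, and each fixed moment of $t_j$ is bounded by a constant.

Given the past, the vectors $v_j$ are independent. By Lemma 3(1),

$$\mathbb E_kg_k=\frac1D\sum_jS_{h_j}f(z_j),\qquad \mathbb E_k|g_k-\mathbb E_kg_k|^2\le\frac M{D^2}\sum_j\mathbb E_k\big|A_{u_j}f(z_j+u_jZ)-f(z_j^0)\big|^2.\tag{6}$$

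*Part (a).* We first show that, for $\theta\in\Theta$,

$$|g(\theta,z)-g(\theta,z')|^2\le3LG|z-z'|.\tag{7}$$

Let $U=\ell(\cdot,z)-\ell(\cdot,z')$ and write $\nabla U(\theta)=\gamma e$, with $|e|=1$ and $0\le\gamma\le2B$. Take $t=\gamma/(2L)\le B/L$. Both losses are convex and $L$-smooth, so

$$2G|z-z'|\ge U(\theta+te)-U(\theta-te)\ge2t\gamma-Lt^2=\frac{3\gamma^2}{4L}.$$

This proves (7).

Take $H_k(\theta)=D^{-1}\sum_j\mathbb E_\xi\,\ell(\theta,z_j+h_j\xi)$. This is an average of losses, so it is $\mu$-strongly convex and $L$-smooth. By (6) we may take $J_1=0$, and Assumption 2 gives $J_0\le CGw_\infty$.

For the variance, insert $f(z_j)$ in each term of (6). Apply Lemma 3(3) to the fresh copy and (7) to the reference copy. Since (7) holds for every $\theta\in\Theta$, the dependence of $\theta_{k-1}$ on $z_j^0$ does not matter. We obtain

$$\frac V{\mu M}\le C\kappa Gs\sqrt p\,D^{-3/4}\le CGs\sqrt p\,D^{-1/4}\le CGw_\infty.$$

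The last step uses $\lambda/p\le1+\ln D$. Lemma 4 proves (a).

*Part (b).* Take $H_k=F$, so $J_0=0$. Lemma 1 and (6) give $J_1\le CB^2w_\infty^{2\beta}$. Lemma 3(2) and $|f(z_j^0)-f(z_j)|\le B|z_j^0-z_j|$ give

$$\frac VM\le CB^2\Big(\frac{ps^2}D+\frac{(ps^2)^\beta}{D^{3/4}}\Big).$$

Finally, $(ps^2)^\beta\le w_\infty^{2\beta}(1+\ln D)^\beta\le Cw_\infty^{2\beta}D^{3/4}$. Lemma 4 proves (b). ∎

The proof works record by record. If clients have different budgets, each power of $s$ can be replaced by its average over the records. The bound in [1] uses the largest noise level.

For linear classifiers, only one direction needs correction. Fix a smooth function $\chi(z)=\chi_0(|z|^2)$ with values in $[0,1]$, equal to $1$ for $|z|\le1$ and to $0$ for $|z|\ge2$. By the chain rule, its derivatives have operator norms bounded independently of the dimension.

**Corollary 2.** *Let $\ell(\theta,z)=\varphi(\langle\theta,z\rangle)+\frac\mu2|\theta|^2$ and $r=1$, with Assumption 1 required only for $|z|\le1$. Suppose that $|\theta|^m\sup|\varphi^{(m+1)}|\le B$ for $\theta\in\Theta$ and $0\le m\le\beta$. If $s\le1$ and $p\le\sqrt D$, a variant of Algorithm 1 satisfies*

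$$\mathbb EF(\hat\theta)-F^*\le\frac{CB^2}\mu\Big(e^{-M/(4\kappa)}+\frac{p\sigma^2}{KD}+\Big(\frac{\sigma^2}{K(1+\ln D)}\Big)^\beta\Big).$$

*Proof.* At the current model $\theta$, let $e=\theta/|\theta|$, or any unit vector if $\theta=0$. Write $z=z_\parallel e+z_\perp$. Put $f_1(t)=\varphi'(|\theta|t)$ and $f_0(t)=t\chi(t)f_1(t)$. Both functions and their derivatives up to order $\beta$ are bounded by $CB$. The function

$$f(z)=f_0(z_\parallel)e+f_1(z_\parallel)z_\perp+\mu\theta$$

equals the gradient on the unit ball. It also satisfies $|f(z')-f(z)|\le CB|z'-z|$ for $|z|\le1$ and all $z'$.

Run Algorithm 1 with this $f$, and replace $A_uf(y)$ by

$$A_uf_0(y_\parallel)e+A_uf_1(y_\parallel)y_\perp+\mu\theta,$$

where $A_u$ is now built in dimension one. Given the past, $y_\parallel$ and $y_\perp$ are independent. By Lemmas 1 and 3, the bias is at most $CB(u^2/(1+\ln D))^{\beta/2}$, and the mean squared error is at most

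$$CB^2\big[pu^2+(1+pu^2)(u^2+D^{1/4}u^{2\beta})\big].$$

Since $1+ps^2\le2p\le2\sqrt D$, we get $V/M\le CB^2(ps^2/D+D^{-1/4}s^{2\beta})$. Apply Lemma 4 with $H_k=F$. ∎

For $\beta=1$, the corollary asks only that $\varphi$ be Lipschitz and smooth. Regularized logistic regression satisfies it for every $\beta$, with $B$ depending on $\beta$ and the radius of $\Theta$.

### C. Optimality Analysis

The lower bounds use two sets that are well separated but cannot be told apart after perturbation.

**Lemma 5.** *There are $a\ge w/36$ and finitely supported probability measures $\pi_+,\pi_-$ on the ball of radius $r$ with the following properties. Their supports are disjoint, distinct points of the union of the supports are at distance at least $a$, and*

$$\mathrm{TV}\big((\pi_+*N(0,s^2I))^{\otimes D},\ (\pi_-*N(0,s^2I))^{\otimes D}\big)\le\tfrac1{20}.$$

*Proof.* Set

$$\rho=\min\{r,s\sqrt\lambda\},\quad x=\frac{s\sqrt\lambda}\rho\ge1,\quad n=\Big\lceil\frac{6\lambda}{\ln(1+x)}\Big\rceil,\quad a=\frac{\rho p}{3(p+n)}.$$

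Then $a\ge\frac\rho{24}\min\{1,\frac p\lambda\ln(1+x)\}$. This is at least $w/36$ for either value of $\rho$.

A maximal $a$-separated subset of the ball of radius $\rho$ is an $a$-cover. By volume, its size is at least

$$(\rho/a)^p>\big(e(p+n)/p\big)^p\ge\binom{p+n}p.$$

The last number is the dimension of the space of polynomials of degree at most $n$. So some nonzero signed measure on this set annihilates all these polynomials. Its positive and negative parts have equal mass. Normalize them to obtain $\pi_\pm$.

Let $\phi$ be the density of $N(0,s^2I)$, and put $y=\rho^2/s^2=\lambda/x^2$. Note that $ey/n\le e\ln(1+x)/(6x^2)\le1/(1+x)$. Using $\int\phi(\cdot-z)\phi(\cdot-z')/\phi=e^{\langle z,z'\rangle/s^2}$, we find

$$\int\frac{(\pi_+*\phi-\pi_-*\phi)^2}\phi=\sum_{m>n}\frac{\|T_m(\pi_+)-T_m(\pi_-)\|_{\rm F}^2}{m!\,s^{2m}}\le4\sum_{m>n}\frac{y^m}{m!}\le4\Big(\frac{ey}n\Big)^n\le4e^{-6\lambda}.$$

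By Cauchy–Schwarz, the total variation distance for one record is at most $e^{-3\lambda}$. For $D$ records it is at most $De^{-3\lambda}\le e^{-3}<1/20$. ∎

**Theorem 4 (main result).** *Let $w$ be given by (2).*

*(a) If $L\ge2\mu$, and either $D\ge\kappa^2$ or $s\sqrt\lambda\ge r$, then, with absolute constants,*

$$\mathcal E_{\rm Lip}\asymp\min\Big\{\frac{B^2}\mu,\ Gw\Big\}.$$

*The lower bound needs only $L\ge2\mu$.*

*(b) For every integer $\beta\ge1$, every $r\ge1$ and all other parameters,*

$$\mathcal E_\beta\asymp\frac{B^2}\mu\min\Big\{1,\ \frac{p\sigma^2}{KD}+w^{2\beta}\Big\}.$$

*(c) If $s\sqrt\lambda\ge r$, the minimax expected $W_1$ error of an $s$-admissible estimator of $P$ is of order $w$.*

*Proof. Upper bounds.* For $s\sqrt\lambda\ge r$, use Theorem 1 and Corollary 1. Otherwise $w\asymp w_\infty$, and we use Theorem 3 with $M\to\infty$. Algorithm 1 is admissible for every $M$. The bound $B^2/\mu$ comes from (3).

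*Lower bounds.* By Theorem 2, we may assume that the protocol observes only $\bar z_1,\dots,\bar z_D$. Take $\pi_\pm$ and $a$ from Lemma 5, and define

$$f(z)=\sum_{y\in\operatorname{supp}\pi_+}\chi\Big(\frac{4(z-y)}a\Big)-\sum_{y\in\operatorname{supp}\pi_-}\chi\Big(\frac{4(z-y)}a\Big).$$

The supports of the summands have disjoint interiors. Thus $|f|\le1$, $f=\pm1$ on $\operatorname{supp}\pi_\pm$, and $\|\partial^mf\|\le Ca^{-m}$ for $m\le\beta$.

Draw all records independently from $\pi_+$, or all from $\pi_-$. Suppose that the errors in the two cases are bounded below by nonnegative functions of the output whose sum is always at least $\Gamma$. By Lemma 5, one of the two expected errors is then at least $19\Gamma/40$. The same bound therefore holds for some fixed dataset.

For (a), take $\Theta=[-B/(2\mu),B/(2\mu)]$ and

$$\ell(\theta,z)=\frac{3\mu}4\theta^2-\frac{\mu\alpha^2}2f(z)\sin\frac\theta\alpha,\qquad \alpha^2=\min\Big\{\frac{B^2}{4\mu^2},\frac{cGa}\mu\Big\}.$$

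The second derivative in $\theta$ lies in $[\mu,2\mu]$, and $|g|\le B$ on $\Theta$. For small $c$, the loss is $G$-Lipschitz in $z$ at every $\theta$. The two objectives are

$$F_\pm(\theta)=\frac{3\mu}4\theta^2\mp\frac{\mu\alpha^2}2\sin\frac\theta\alpha.$$

They satisfy $F_++F_-\ge0$ on $\mathbb R$ and $F_\pm(\pm\alpha/3)\le-\mu\alpha^2/13$. So we may take $\Gamma=2\mu\alpha^2/13$, which proves (a).

For (b), use the same $\Theta$ and $\ell=\frac\mu2\theta^2-\gamma\theta f(z)$, with $\gamma=cB\min\{1,a\}^\beta$. Assumptions 1 and 3 hold for small $c$, and we may take $\Gamma=\gamma^2/\mu$. This gives the lower bound $c(B^2/\mu)\min\{1,w^{2\beta}\}$.

For the other term in (b), let $\Theta$ be the ball of radius $B/(2\mu)$ in $\mathbb R^p$, and take

$$\ell(\theta,z)=\tfrac\mu2|\theta|^2-\gamma\chi(z)\langle\theta,z\rangle,\qquad\gamma=cB.$$

Assumptions 1 and 3 again hold for small $c$. Let all records equal one vector $z$, uniform on $\{-t,t\}^p$, where $t=\min\{p^{-1/2},s/\sqrt D\}$. Then $|z|\le1\le r$, and the excess risk is $\frac{\gamma^2}{2\mu}|\mu\hat\theta/\gamma-z|^2$.

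The mean of the $\bar z_j$ is sufficient and has law $N(z,s^2I/D)$. Any estimator therefore gets each sign of $z$ wrong with probability at least $\Pr[N(0,1)>1]$. The expected excess risk is at least

$$c\,\frac{\gamma^2pt^2}{\mu}\ge c\,\frac{B^2}\mu\min\Big\{1,\frac{ps^2}D\Big\}.$$

The larger of the two lower bounds proves (b).

For (c), any estimate $Q$ satisfies $W_1(Q,P)\ge ca\,|\int f\,dQ\mp1|$ in the two cases. So we may take $\Gamma=2ca$. ∎

## VII. Evaluation

Our evaluation compares bounds; we report no experiments.

### A. Comparison of Convergence Rates

Table I takes $M=K$. Our rows omit constants and the term $(B^2/\mu)e^{-K/(4\kappa)}$.

**TABLE I: Excess risk after $K$ rounds**

| Result | Loss class | Bound |
|---|---|---|
| Stated in [1] | Assumptions 1, 2 | $\frac{\kappa B^2}{\mu}\cdot\frac{1+p\sigma^2}K$ |
| Theorem 3(a) | Assumptions 1, 2 | $\frac{G\sigma p}{\sqrt{K(p+\ln D)}}$ |
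| Theorem 3(b) | Assumptions 1, 3 | $\frac{B^2}\mu\Big[\frac{p\sigma^2}{KD}+\big(\frac{p^2\sigma^2}{K(p+\ln D)}\big)^\beta\Big]$ |
| Corollary 2 | Linear classifiers | $\frac{B^2}\mu\Big[\frac{p\sigma^2}{KD}+\big(\frac{\sigma^2}{K(1+\ln D)}\big)^\beta\Big]$ |

**Without smoothness in the data.** Fix all other parameters, with $L\ge2\mu$, and let $K$ grow. The lower bound of Theorem 4(a) is of order $K^{-1/2}$ and eventually exceeds (1). So (1) cannot hold under Assumptions 1 and 2 alone, for RPFL or for any other admissible protocol.

**With smoothness in the data.** Since $e^{-K/(4\kappa)}\le4\kappa/K$, Theorem 3(b) with $\beta=1$ implies (1) up to an absolute constant. Its noise term is smaller by a factor of order $\kappa(1+\ln D/p)$. For linear classifiers, Corollary 2 gains a factor of order $\kappa p(1+\ln D)$. For $\beta\ge2$ and $K\ge p\sigma^2D^{1/(\beta-1)}$, the gain is of order $\kappa D$.

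### B. Impact of Dimension and Privacy Budget

For $D=1$ and $r=\infty$, $w^{2\beta}$ is the term $(ps^2)^\beta$ of [16]. For $p=s=1$, $w$ gives the rates $(\ln D)^{-1/2}$ at $r=\infty$ and $\ln\ln D/\ln D$ at $r=1$, as in [10], [11], [15].

Between these cases, formula (2) shows a threshold. Additional records change $w$ by at most a constant factor until $D$ is exponential in $p$.

Strong privacy corresponds to $s\ge r$. In that regime, a Wasserstein error of $\alpha r$, for $\alpha$ below a small absolute constant, needs and is achieved with $\ln D$ of order $(p/\alpha)\ln\big(ps/(\alpha r)\big)$.

## VIII. Conclusion

We determined the minimax excess risk of strongly convex learning from Gaussian-perturbed records, with constants independent of dimension, sample size and noise level. The result corrects the convergence theorem of [1] under its own assumptions and improves it as soon as the gradient is Lipschitz in the data.

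Three points remain open.

- When $D<\kappa^2$ and $s\sqrt\lambda<r$, we determine $\mathcal E_{\rm Lip}$ only within a factor of order $\sqrt{1+\ln D/p}$. There the upper bound $2Gs\sqrt p$ follows from training on the averaged records.
- We do not prove that the bias term of Corollary 2 is optimal for linear classifiers.
- We give no efficient method for computing the center $\hat P$.
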